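# A short proof of strong convergence of an iterative method for a hemicontractive-type mapping and a variational inequality problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meche, Sangago and Zegeye proved that an anchored iteration in a real Hilbert space converges strongly to a common solution of two problems: the fixed point problem for a Lipschitz hemicontractive-type multi-valued mapping $T$, and the variational inequality for a Lipschitz monotone mapping. They assume that $I-T$ is demiclosed at zero, that the common solutions form a nonempty closed convex set on which $T$ is single-valued, and that the parameters satisfy certain control conditions. We give a short self-contained proof of their theorem under the same hypotheses. One projection inequality handles both mappings. The passage to the limit needs no preliminary bound on the iterates, no lemma on real sequences and no division into cases.

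*2020 Mathematics Subject Classification.* 47H05, 47H09, 47H10, 47J25, 49J40.

*Key words and phrases.* Hemicontractive-type mapping, monotone mapping, extragradient method, Halpern iteration, strong convergence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. The nonempty closed bounded subsets of $C$ form the family $CB(C)$, which carries the Pompeiu–Hausdorff metric
$$D(X,Y)=\max\Big\{\sup_{x\in X}\operatorname{dist}(x,Y),\ \sup_{y\in Y}\operatorname{dist}(y,X)\Big\}.$$

For $T:C\to CB(C)$, put $F(T)=\{p\in C:p\in Tp\}$. The mapping $T$ is *$L$-Lipschitz* if $D(Tx,Ty)\le L\|x-y\|$ for all $x,y\in C$. It is *hemicontractive-type* if $F(T)\ne\emptyset$ and
$$D^2(Tx,Tp)\le\|x-p\|^2+\|x-v\|^2\qquad(x\in C,\ v\in Tx,\ p\in F(T)).\tag{1.1}$$
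We call $I-T$ *demiclosed at zero* if $q\in Tq$ whenever $x_n\in C$, $x_n\rightharpoonup q$ and $\operatorname{dist}(x_n,Tx_n)\to0$.

A mapping $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$. The solution set of its variational inequality is
$$VI(C,A)=\{p\in C:\langle Ap,y-p\rangle\ge0\text{ for all }y\in C\}.$$

Nadezhkina and Takahashi [13] used the extragradient step of Korpelevich [9] to approximate weakly a solution of such an inequality that is also fixed by a nonexpansive mapping. Woldeamanual et al. [18] treated hemicontractive-type mappings by combining the step of Ishikawa [7] with the anchoring of Halpern [6]. In 2016, Meche, Sangago and Zegeye [11] joined the two methods. For $T$ $L$-Lipschitz, $A$ $d$-Lipschitz and $x_0,u\in C$, their scheme is
$$\begin{cases}z_n=P_C(x_n-\gamma_nAx_n),\\ u_n=P_C(x_n-\gamma_nAz_n),\\ y_n=(1-\lambda_n)x_n+\lambda_nv_n,\\ x_{n+1}=\alpha_nu+(1-\alpha_n)(a_nx_n+b_nw_n+c_nu_n),\end{cases}\tag{1.2}$$
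where $v_n\in Tx_n$ and $w_n\in Ty_n$ satisfy $\|v_n-w_n\|\le2D(Tx_n,Ty_n)$. The parameters obey, for some constants $a,b,e,\lambda>0$:

- **(C1)** $a\le\gamma_n\le b$ and $bd<1$;
- **(C2)** $a_n,b_n,c_n\ge e$ and $a_n+b_n+c_n=1$;
- **(C3)** $b_n+c_n\le\lambda_n\le\lambda<1/(\sqrt{1+4L^2}+1)$;
- **(C4)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

In [11] the sequences $a_n,b_n,c_n,\alpha_n$ are also assumed to stay away from $1$, which follows from (C2) and (C4).

The main result of [11], restated with all its hypotheses as Theorem 3.2 below, gives strong convergence to the point of $F(T)\cap VI(C,A)$ nearest to $u$. Its proof makes separate computations for $A$ and for $T$ and shows that $\{x_n\}$ is bounded. It then distinguishes two cases, settled by lemmas of Xu [19] and Maingé [10], and identifies weak limits through a maximal monotonicity theorem of Rockafellar [15].

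The shortest alternative known to us replaces the two cases by a lemma of Saejung and Yotkaew [16]. This is how Khatibzadeh and Mohebbi [8, Theorem 2.3] treat Halpern's iteration for strongly quasi-nonexpansive sequences; see also Aoyama, Kimura and Kohsaka [1]. That route still requires boundedness first, and the two cases reappear in the proof of the lemma. In $\mathbb R^n$, Barros et al. [2, Lemma 3.1] use a related lemma, proved by treating the lower and upper limits separately.

In this paper we prove the theorem of [11] directly, from two observations. First, after rescaling, the step for $T$ has the same form as the step for $A$, so one inequality covers both. Second, at any step where the squared error fails to contract by the factor $1-\alpha_n$, the old error cancels from the basic estimate. The single inequality that remains, (3.13), gives everything needed to show that the new error is small.

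## 2. Preliminaries

We use only the following textbook facts (see, e.g., [17]). Bounded sequences in $H$ have weakly convergent subsequences, weakly convergent sequences are bounded, and $C$ is weakly closed. The projection $P_C$ is nonexpansive and satisfies
$$\langle x-P_Cx,\ P_Cx-y\rangle\ge0\qquad(x\in H,\ y\in C).\tag{2.3}$$
For $x,y\in H$ and $\alpha\in[0,1]$,
$$\|\alpha x+(1-\alpha)y\|^2=\alpha\|x\|^2+(1-\alpha)\|y\|^2-\alpha(1-\alpha)\|x-y\|^2.\tag{2.4}$$

The first lemma is a Hilbert space form of an inequality of Nemirovski [14], and the second is the argument of Minty [12]. We prove both.

**Lemma 2.1.** *Let $x,g,h\in H$ and $p\in C$, and put $z=P_C(x-g)$, $z'=P_C(x-h)$. Then*
$$\|z'-p\|^2\le\|x-p\|^2-\|x-z\|^2+\|g-h\|^2-2\langle h,z-p\rangle.$$

*Proof.* Expanding the squares and applying (2.3) to $z'$ and to $z$, we get
$$\begin{aligned}\|x-p\|^2-\|z'-p\|^2-\|x-z\|^2&=\|z-z'\|^2+2\langle x-z',z'-p\rangle+2\langle x-z,z-z'\rangle\\&\ge\|z-z'\|^2+2\langle h,z'-p\rangle+2\langle g,z-z'\rangle\\&=\|z-z'+g-h\|^2-\|g-h\|^2+2\langle h,z-p\rangle.\qquad\square\end{aligned}$$

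**Lemma 2.2.** *Let $A:C\to H$ be monotone and $d$-Lipschitz. Let $x_n\in C$, $\gamma_n\ge a>0$ and $z_n=P_C(x_n-\gamma_nAx_n)$. If $x_n\rightharpoonup q$ and $x_n-z_n\to0$, then $q\in VI(C,A)$.*

*Proof.* We have $z_n\rightharpoonup q\in C$. For $y\in C$, monotonicity and (2.3) give
$$\langle Ay,y-z_n\rangle\ge\langle Az_n,y-z_n\rangle\ge\Big\langle Az_n-Ax_n+\frac{x_n-z_n}{\gamma_n},\ y-z_n\Big\rangle\to0.$$
Hence $\langle Ay,y-q\rangle\ge0$ for all $y\in C$. Replace $y$ by $q+\tau(y-q)$ with $0<\tau<1$, divide by $\tau$ and let $\tau\to0$. This gives $\langle Aq,y-q\rangle\ge0$. $\square$

## 3. Main result

For the scheme (1.2), write
$$t_n=a_nx_n+b_nw_n+c_nu_n,\qquad r_n=\max\{\|x_n-y_n\|,\|x_n-z_n\|\}.$$
Thus $x_{n+1}=\alpha_nu+(1-\alpha_n)t_n$, and all iterates lie in $C$ by convexity. We begin with an estimate for one step.

**Theorem 3.1.** *Let $T:C\to CB(C)$ be $L$-Lipschitz and hemicontractive-type, and let $A:C\to H$ be $d$-Lipschitz and monotone. Let $p\in VI(C,A)$ satisfy $Tp=\{p\}$. For the scheme (1.2) under (C1)–(C4), there is $\delta>0$ such that, for all $n$,*
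$$\|t_n-p\|^2\le\|x_n-p\|^2-\delta r_n^2\qquad\text{and}\qquad\|t_n-x_n\|\le2r_n.\tag{3.5}$$

*Proof.* Apply Lemma 2.1 with $x=x_n$, $g=\gamma_nAx_n$ and $h=\gamma_nAz_n$, so that $z=z_n$ and $z'=u_n$. Here $\|g-h\|\le bd\|x_n-z_n\|$ and $\langle Az_n,z_n-p\rangle\ge\langle Ap,z_n-p\rangle\ge0$. Therefore
$$\|u_n-p\|^2\le\|x_n-p\|^2-(1-b^2d^2)\|x_n-z_n\|^2.\tag{3.6}$$

Next put $y_n'=(1-\lambda_n)x_n+\lambda_nw_n\in C$. Apply the lemma with $x=x_n$, $g=\lambda_n(x_n-v_n)$ and $h=\lambda_n(x_n-w_n)$, so that $z=y_n$ and $z'=y_n'$. Here $\|g-h\|\le2L\lambda\|x_n-y_n\|$. For any $x\in C$ and $v\in Tx$ we have $\|v-p\|\le D(Tx,Tp)$, so expanding $\|v-p\|^2$ in (1.1) gives $\langle x-v,x-p\rangle\ge0$. Using this at $y_n$ and at $x_n$, we find
$$\langle x_n-w_n,y_n-p\rangle=\langle y_n-w_n,y_n-p\rangle+\lambda_n\langle x_n-v_n,x_n-p\rangle-\|x_n-y_n\|^2\ge-\|x_n-y_n\|^2.$$
Therefore
$$\|y_n'-p\|^2\le\|x_n-p\|^2-(1-2\lambda-4L^2\lambda^2)\|x_n-y_n\|^2.\tag{3.7}$$

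By (C1) and (C3), the number $\delta=e\min\{1-b^2d^2,\ 1-2\lambda-4L^2\lambda^2\}$ is positive. With $\mu_n=b_n/\lambda_n$,
$$t_n=(1-\mu_n-c_n)x_n+\mu_ny_n'+c_nu_n.\tag{3.8}$$
This is a convex combination, because $\mu_n+c_n\le(b_n+c_n)/\lambda_n\le1$. Since $\mu_n,c_n\ge e$, the first inequality in (3.5) follows from (3.6), (3.7) and the convexity of $\|\cdot\|^2$.

In both applications of the lemma, $\|z'-z\|\le\|g-h\|\le r_n$, since $bd<1$ and $2L\lambda<1$. So $u_n$ and $y_n'$ lie within $2r_n$ of $x_n$, and by (3.8) so does $t_n$. $\square$

We can now prove [11, Theorem 3.2].

**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $T:C\to CB(C)$ be $L$-Lipschitz and hemicontractive-type, with $I-T$ demiclosed at zero, and let $A:C\to H$ be $d$-Lipschitz and monotone. Suppose that $\mathcal F=F(T)\cap VI(C,A)$ is nonempty, closed and convex, and that $Tp=\{p\}$ for every $p\in\mathcal F$. Then, for any $x_0,u\in C$, every sequence $\{x_n\}$ generated by (1.2) under (C1)–(C4) converges strongly to $P_{\mathcal F}(u)$.*

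*Proof.* Put $p=P_{\mathcal F}(u)$, $R=\|u-p\|$ and $s_n=\|x_n-p\|^2$. By (2.4) and (3.5),
$$s_{n+1}=\alpha_nR^2+(1-\alpha_n)\|t_n-p\|^2-\alpha_n(1-\alpha_n)\|t_n-u\|^2,\tag{3.9}$$
$$s_{n+1}\le(1-\alpha_n)s_n+\alpha_nR^2-(1-\alpha_n)\big(\alpha_n\|t_n-u\|^2+\delta r_n^2\big).\tag{3.10}$$
Fix $\varepsilon>0$. We claim that there is $N$ such that
$$s_{n+1}\le\max\{\varepsilon,\ (1-\alpha_n)s_n\}\qquad(n\ge N).\tag{3.11}$$
The claim proves the theorem. Indeed, by induction it gives
$$s_{n+1}\le\max\Big\{\varepsilon,\ s_N\prod_{k=N}^{n}(1-\alpha_k)\Big\}\qquad(n\ge N).\tag{3.12}$$
The product tends to $0$ because $\sum\alpha_k=\infty$. Hence $\limsup s_n\le\varepsilon$, and $\varepsilon$ is arbitrary.

Suppose that the inequality in (3.11) fails on an infinite set $J$ of indices. All limits below are taken along $J$. For $n\in J$ we have $s_{n+1}>(1-\alpha_n)s_n$, so (3.10) yields
$$\|t_n-u\|^2+\frac{\delta r_n^2}{\alpha_n}<\frac{R^2}{1-\alpha_n}.\tag{3.13}$$
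As $\alpha_n\to0$, it follows that $r_n\to0$ and $\limsup\|t_n-u\|\le R$. After thinning $J$, we may therefore assume that $t_n\rightharpoonup q$. By (3.5), also $x_n\rightharpoonup q$.

Lemma 2.2 gives $q\in VI(C,A)$. Since
$$\operatorname{dist}(x_n,Tx_n)\le\|x_n-v_n\|=\|x_n-y_n\|/\lambda_n\le r_n/e\to0,$$
demiclosedness gives $q\in F(T)$. Thus $q\in\mathcal F$, and (2.3) for $P_{\mathcal F}$ shows that
$$\limsup\|t_n-p\|^2=\limsup\big(\|t_n-u\|^2-R^2+2\langle u-p,t_n-p\rangle\big)\le2\langle u-p,q-p\rangle\le0.$$
Now (3.9) gives $s_{n+1}\to0$ along $J$. This contradicts $s_{n+1}>\varepsilon$ for $n\in J$, and the claim is proved. $\square$

The boundedness theorem [11, Theorem 3.1] is an immediate consequence. So is [11, Theorem 3.3], which concerns *pseudocontractive* mappings, that is, those satisfying
$$D^2(Tx,Ty)\le\|x-y\|^2+\|(x-v)-(y-w)\|^2\qquad(x,y\in C,\ v\in Tx,\ w\in Ty).$$

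**Corollary 3.1.** *Theorem 3.2 remains true with "pseudocontractive" in place of "hemicontractive-type", all other hypotheses being kept.*

*Proof.* Taking $y=w=p\in F(T)$ in the last inequality gives (1.1). $\square$

**Remark 3.1.** Several ingredients above are borrowed. The link between pseudocontractivity of $T$ and monotonicity of $I-T$ is classical [4], and Chancelier [5] uses it to apply variational inequality methods to pseudocontractions. The idea of examining the indices at which the error fails to decrease is Maingé's [10]. The last term of (3.9) is also retained in [8]. Obtaining strong convergence from a weak limit together with a bound on the distance to the anchor is familiar from Haugazeau-type methods [3].

The simplification comes from two places, which we have not seen used in earlier proofs.

1. The decomposition (3.8) lets Lemma 2.1 serve for both mappings, and it explains the condition $b_n+c_n\le\lambda_n$. Theorem 3.1 thereby replaces the computations (3.10)–(3.18) of [11].
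2. We compare $s_{n+1}$ with $(1-\alpha_n)s_n$ rather than with $s_n$. On the exceptional indices $s_n$ then drops out, and (3.13) supplies the boundedness that [8] and [11] prove beforehand. On the other indices the error is already small or contracts, so the induction (3.12) replaces the two cases and the lemmas of [10], [16] and [19].

## References

[1] Aoyama, K., Kimura, Y. and Kohsaka, F., *Strong convergence theorems for strongly relatively nonexpansive sequences and applications*, J. Nonlinear Anal. Optim., **3** (2012), 67–77

[2] Barros, P., Behling, R., Guigues, V. and Santos, L.-R., *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451 (2026)

[3] Bauschke, H. H. and Combettes, P. L., *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res., **26** (2001), 248–264

[4] Browder, F. E. and Petryshyn, W. V., *Construction of fixed points of nonlinear mappings in Hilbert space*, J. Math. Anal. Appl., **20** (1967), 197–228

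[5] Chancelier, J.-P., *$\mathcal T$-class algorithms for pseudocontractions and $\kappa$-strict pseudocontractions in Hilbert spaces*, arXiv:0712.0528 (2007)

[6] Halpern, B., *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961

[7] Ishikawa, S., *Fixed points by a new iteration method*, Proc. Amer. Math. Soc., **44** (1974), 147–150

[8] Khatibzadeh, H. and Mohebbi, V., *On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications*, arXiv:1611.02979 (2016)

[9] Korpelevich, G. M., *An extragradient method for finding saddle points and for other problems*, Ekonom. i Mat. Metody, **12** (1976), 747–756

[10] Maingé, P.-E., *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16** (2008), 899–912

[11] Meche, T. H., Sangago, M. G. and Zegeye, H., *Iterative methods for a fixed point of hemicontractive-type mapping and a solution of a variational inequality problem*, Creat. Math. Inform., **25** (2016), No. 2, 183–196

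[12] Minty, G. J., *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., **29** (1962), 341–346

[13] Nadezhkina, N. and Takahashi, W., *Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings*, J. Optim. Theory Appl., **128** (2006), 191–201

[14] Nemirovski, A., *Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM J. Optim., **15** (2004), 229–251

[15] Rockafellar, R. T., *On the maximality of sums of nonlinear monotone operators*, Trans. Amer. Math. Soc., **149** (1970), 75–88

[16] Saejung, S. and Yotkaew, P., *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., **75** (2012), 742–750

[17] Takahashi, W., *Nonlinear Functional Analysis*, Yokohama Publishers, Yokohama, 2000

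[18] Woldeamanual, S. T., Sangago, M. G. and Zegeye, H., *Strong convergence theorems for a common fixed point of a finite family of Lipschitz hemicontractive-type multi-valued mappings*, Adv. Fixed Point Theory, **5** (2015), 228–253

[19] Xu, H. K., *Another control condition in an iterative method for nonexpansive mappings*, Bull. Aust. Math. Soc., **65** (2002), 109–113
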